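\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{claim}{}[section]
\newtheorem{defn}[claim]{Definition}
\newtheorem{thm}[claim]{Theorem}
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{cor}[claim]{Corollary}
\newtheorem{remark}[claim]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wk}{\operatorname{Wk}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title[A free limit model for entry permutations]{A free limit model for entry permutations\\ and the mean width of the PPT states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each entry permutation gives a new product of $N\times N$ matrices: permute, multiply, and permute back. We consider $k$ permutations that commute with the transpose and satisfy a separation condition, and identify the limit of the structure that independent GUE matrices generate under all $k$ products. It is one Hilbert space which is a full Fock space in $k$ different ways. We deduce a formula for the limiting value of coercive convex programs that have a unitarily invariant linear objective and a spectral cost on each permuted copy of the variable.

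We also solve the linear optimization problem over states with positive partial transpose (PPT) on $\C^{d_1}\otimes\C^{d_2}$, as $d_1,d_2\to\infty$, for bounded unitarily invariant objectives with a limiting spectral law. The mean width of the PPT states is asymptotically half that of all states. A shifted GUE matrix $tI+G$ becomes decomposable at $t=1$. A random subspace of relative dimension $\alpha$ carries asymptotically all the weight of some PPT state if and only if $\alpha\ge0.569\ldots$
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu showed in \cite{voi91} that independent GUE matrices become freely independent as their size grows. It was found much later that freeness can also be produced from a single matrix, by moving its entries. For a permutation $\sigma$ of $[N]^2$, let $X^\sigma$ be the matrix with entries $X_{\sigma(a,b)}$. Mingo and Popa \cite{MP16} proved that a unitarily invariant matrix is asymptotically free from its transpose, and Popa \cite{Popa} gave general conditions under which permuted copies of a GUE matrix are asymptotically free. Permuted Wishart, Haar unitary and unitarily invariant matrices were studied in \cite{Aubrun,MPS,MP23}. Popa, Szpojankowski and Tseng \cite{PST} then put this independence to a finer test, that of infinitesimal freeness. Uniformly random permutations pass the test, and the transpose fails it.

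These results concern polynomials in the permuted copies of a given matrix. Many of the questions from quantum information theory that motivate them are of another kind. They involve an \emph{unknown} matrix whose spectrum is constrained both before and after the permutation. The basic example is
\begin{equation}\label{eq:h}
h(W)=\max\{\Tr(W\rho):\ \rho\ge0,\ \rho^\Gamma\ge0,\ \Tr\rho=1\},
\end{equation}
where $\Gamma$ is the partial transpose on $\C^{d_1}\otimes\C^{d_2}$. This is the standard semidefinite relaxation of optimization over separable states, and the feasible $\rho$ are called PPT states. Freeness of $W$ and $W^\Gamma$ does not determine $h(W)$. The full transpose also gives a free copy, yet it imposes no constraint at all.

For a GUE matrix $G$, the expectation of $h(G)$ is the mean width of the PPT states, up to normalization. Its order of magnitude is known from the work of Aubrun and Szarek, see \cite{AS06} and \cite[Theorem 9.13]{ABMB}. Estimates of the same type for several parties and for PPT measurements are in \cite{LGSH,AL}. Montanaro \cite{Mon} used the bound $h(W)\le\|W^\Gamma\|$ for random projections. Collins, Hayden and Nechita \cite{CHN} gave a sufficient condition for a random positive map to be indecomposable. We are not aware of an earlier exact limit for \eqref{eq:h} with a random objective and both dimensions large.

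In this paper we construct a limit model in which such problems can be solved. We work with a fixed number $k$ of permutations that commute with the transpose and are separated in the sense of Definition \ref{def:sep}. Partial transposes with growing factors are examples, and so are uniformly random permutations commuting with the transpose. We prove the following.
\begin{itemize}
\item A Wick polynomial of degree at least two, formed after one of the permutations, becomes a new free semicircular element after any of the others. This remains true when the operation is iterated any fixed number of times (Theorem \ref{thm:model}).
\item Let $W$ be unitarily invariant, bounded in norm, with a limiting spectral law. The maximum of $\tr(WA)-\sum_j\tr V_j(A^{\sigma_j})$ at fixed trace has an explicit limit, for convex $V_j$ satisfying a coercivity and an interior point condition (Theorem \ref{thm:convex}).
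\item For such $W$ and $d_1,d_2\to\infty$, the value $h(W)$ has an explicit limit, and the same holds for any fixed number of parties (Theorem \ref{thm:ppt}). In particular $h(G)\to1$, while the maximum over all states tends to $2$. For a random projection $P$ of relative rank $\alpha$, we have $h(P)\to1$ exactly when $\alpha\ge0.569\ldots$ (Theorem \ref{thm:explicit}).
\end{itemize}
To put the last statement in context, the limiting law of $P^\Gamma$ is a semicircle with edges $\alpha\pm2\sqrt{\alpha(1-\alpha)}$. So neither the bound $h(P)\le\|P^\Gamma\|$ nor the trial state $P/\Tr P$ can decide the question for $1/5<\alpha<4/5$.

The answers come from a Pythagorean rule. Let $\delta(\mu)$ be the squared Wasserstein distance from $\mu$ to the set of semicircle laws. If an element of the model has variance $v$, has law $\mu_j$ after the $j$-th permutation, and has covariance $c$ with $G$, then
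\[
c^2+\delta(\mu_1)+\dots+\delta(\mu_k)\le v .
\]
For convex problems this is the only obstruction.

Some of the ingredients have relatives elsewhere. Our trees are those of the free algebras with several associative products \cite{LR}, and tree bases for iterations driven by a Wigner matrix appear in \cite{JP}. The iteration in Lemma \ref{lem:scalar}, which passes on only the nonlinear part of each update, follows the idea of orthogonal and vector approximate message passing \cite{MaPing,RSF}. That theory requires a Haar distributed rotation of the whole space of variables. Here its place is taken by a deterministic permutation.

Section 2 contains the definitions and the probabilistic tools. In Section 3 we prove convergence to the limit model. Convex programs are treated in Section 4, and PPT states in Section 5.

\section{Preliminaries}

Throughout, $k\ge2$ is fixed and $N\to\infty$ along a given sequence. We usually omit the index $N$. On $M_N=M_N(\C)$ we use $\tr=N^{-1}\Tr$, the inner product $\langle X,Y\rangle=\tr(X^*Y)$ and its norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{\HS}$ is the unnormalized Hilbert--Schmidt norm. GUE matrices have entries of variance $1/N$. Constants $C$ do not depend on $N$.

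\subsection{Semicircular systems and trees}

We refer to \cite{NS} for free probability. Let $\gamma_\theta$ be the centered semicircle law of variance $\theta^2$, and let $\gamma=\gamma_1$. For laws $\mu,\nu$ of finite variance, let $\mathcal C(\mu,\nu)$ be the largest value of $\E[xy]$ over their couplings. It is attained by the increasing coupling. Put
\[
c(\mu)=\mathcal C(\mu,\gamma),\qquad \delta(\mu)=\operatorname{Var}(\mu)-c(\mu)^2 .
\]
Then $\delta(\mu)$ is the squared quadratic Wasserstein distance from $\mu$ to the set of all translates of the laws $\gamma_\theta$, $\theta\ge0$.

We use some standard facts about self-adjoint $x,y\in L^2(\mathcal M,\varphi)$, where $(\mathcal M,\varphi)$ is a tracial von Neumann algebra. If their laws are $\mu,\nu$, then $\varphi(xy)\le\mathcal C(\mu,\nu)$. Functional calculus by a Lipschitz function is Lipschitz in $L^2$, with the same constant. If $V:\R\to(-\infty,\infty]$ is convex and lower semicontinuous, so is $x\mapsto\varphi(V(x))$, and its gradient is $V'(x)$ when $V'$ is Lipschitz.

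Let $\cS$ be a complex inner product space with an isometric antilinear involution $*$. A \emph{semicircular system} over $\cS$ is a linear family $s(\xi)$, with $s(\xi)^*=s(\xi^*)$, whose only nonzero free cumulants are $\varphi(s(\xi)s(\eta))=\langle\xi^*,\eta\rangle$. For any linear map $s$ from $\cS$ to a unital algebra, the \emph{Wick polynomials} are given by $\Wk()=1$, $\Wk(\xi)=s(\xi)$ and
\[
\Wk(\xi_1,\dots,\xi_n)=s(\xi_1)\Wk(\xi_2,\dots,\xi_n)-\langle\xi_1^*,\xi_2\rangle\Wk(\xi_3,\dots,\xi_n).
\]
By induction on $n$, their variation with respect to $s$ is
\begin{equation}\label{eq:dwick}
d\Wk(\xi_1,\dots,\xi_n)=\sum_{r=1}^n\Wk(\xi_1,\dots,\xi_{r-1})\,ds(\xi_r)\,\Wk(\xi_{r+1},\dots,\xi_n).
\end{equation}
For a semicircular system, $\xi_1\otimes\dots\otimes\xi_n\mapsto\Wk(\xi_1,\dots,\xi_n)$ is a unitary map from the full Fock space over $\cS$ onto the $L^2$ space of the system \cite{BKS}.

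\begin{defn}
The leaves $\omega_0,\omega_1,\dots$ are trees of colour $0$ and height $0$. If $j\in[k]$, $n\ge2$, and $t_1,\dots,t_n$ are trees of colours different from $j$, then $[t_1\cdots t_n]_j$ is a tree of colour $j$. Its height is one more than the largest height of the $t_r$.
\end{defn}

Let $\cT$ be the complex vector space with the trees as an orthonormal basis. Extend the brackets multilinearly. Define an antilinear involution by $\omega_l^*=\omega_l$ and $[t_1\cdots t_n]_j^*=[t_n^*\cdots t_1^*]_j$. Let $\cT_j$ be the span of the trees of colour $j$, and let $\cS_j$ be the span of the other trees. For $j\ge1$ we have $\cT_j=\bigoplus_{n\ge2}\cS_j^{\otimes n}$. Therefore the completion
\[
\cH=\C1\oplus\cH_0\oplus\cH_1\oplus\dots\oplus\cH_k,\qquad \cH_j=\overline{\cT_j},
\]
is the full Fock space over $\cS_j$ \emph{for each} $j\in[k]$.

Let $s_1,\dots,s_k$ be freely independent semicircular systems over $\cS_1,\dots,\cS_k$, and let $\mathcal M_j$ be the von Neumann algebra generated by $s_j$. The Wick polynomials identify $\cH$ with $L^2(\mathcal M_j)$. We call this identification the $j$-th \emph{frame}. A self-adjoint $x\in\cH$ thus has $k$ laws $\mu_1(x),\dots,\mu_k(x)$, all with mean $\langle1,x\rangle$ and second moment $\|x\|^2$. It also has $k$ functional calculi, which we denote by $f[x]_j$.

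\subsection{Entry permutations and multiplication operators}

A permutation of $[N]^2$ is \emph{symmetric} if it commutes with $(a,b)\mapsto(b,a)$. In that case $X\mapsto X^\sigma$ is a unitary operator on $M_N$ which preserves adjoints, the identity and the trace. We denote this operator by $\sigma$ too.

\begin{defn}\label{def:sep}
Sequences of symmetric permutations $\sigma_1,\dots,\sigma_k$ are \emph{separated} if the following holds for all $i\ne j$. For the permutation $\pi=\sigma_j^{-1}\circ\sigma_i$ of $[N]^2$, there are only $o(N^3)$ triples $(a,b,c)$ such that $\pi(a,b)$ and $\pi(a,c)$ lie in a common row or in a common column.
\end{defn}

A condition of this type was introduced in \cite{MPS}. From now on $\sigma_1,\dots,\sigma_k$ are symmetric and separated.

\begin{remark}\label{rem:ex}
\textup{(i)} Let $\C^N=\C^{d_1}\otimes\dots\otimes\C^{d_r}$, with $r$ fixed and all $d_l\to\infty$. Let $\sigma_j$ transpose the factors in a fixed set $S_j\subset[r]$, where no two of these sets are equal or complementary. Then $\pi$ transposes the factors in $S=S_i\triangle S_j$. The proportion of bad triples is at most $\prod_{l\in S}d_l^{-1}+\prod_{l\notin S}d_l^{-1}$, so the family is separated.

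\textup{(ii)} The identity and independent uniformly random symmetric permutations are almost surely separated. Indeed, the expected number of bad triples is $O(N^2)$. Exchanging or flipping off-diagonal pairs of positions changes this number by $O(N)$. By the bounded differences inequality, it exceeds $\varepsilon N^3$ with probability exponentially small in $N^2$.

\textup{(iii)} The identity and the transpose are not separated.
\end{remark}

For Hermitian $X$ we put $f[X]_j=\sigma_j^{-1}(f(X^{\sigma_j}))$. Let $\cB$ be the algebra of linear operators on $M_N$, with normalized trace $\tau=N^{-2}\Tr$ and the associated norm $\|\cdot\|_2$. Let $L(a)$ and $R(a)$ be left and right multiplication by $a$, and set
\[
L_j(a)=\sigma_j^{-1}L(a)\sigma_j,\qquad R_j(a)=\sigma_j^{-1}R(a)\sigma_j .
\]
We write $\iota$ for any of these $2k$ maps, and say that $L_j$ and $R_j$ belong to frame $j$. Put $L_j'=R_j$ and $R_j'=L_j$, so that the ranges of $\iota$ and $\iota'$ are commutants of each other. Let $Q_\iota$ be the orthogonal projection of $\cB$ onto the range of $\iota$. It has rank $N^2$.

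Fix an orthonormal basis $(E_\alpha)$ of $M_N$ consisting of Hermitian matrices. Then
\begin{equation}\label{eq:avg}
\sum_\alpha\iota(E_\alpha)\,S\,\iota(E_\alpha)=N^2Q_{\iota'}(S),\qquad S\in\cB .
\end{equation}
The map $T\mapsto STS'^*$ on $\cB$ has trace $\Tr S\cdot\overline{\Tr S'}$. Writing $M_r(T)=S_rTS_r'^*$, we obtain from \eqref{eq:avg} that
\begin{equation}\label{eq:two}
\sum_{\alpha_1,\dots,\alpha_b}\tau\Big(\prod_{r=1}^b\iota_r(E_{\alpha_r})S_r\Big)\,
\overline{\tau\Big(\prod_{r=1}^b\iota_r(E_{\alpha_r})S'_r\Big)}
=N^{2b-4}\Tr\Big(\prod_{r=1}^bQ_{\iota_r'}M_r\Big).
\end{equation}

\begin{lemma}\label{lem:overlap}
\textup{(i)} If $\iota_1\ne\iota_2$, then $\|Q_{\iota_1}Q_{\iota_2}\|_{\HS}=o(N)$.

\textup{(ii)} If $i\ne j$, then $\tau(\sigma_i^{-1}L(z)\sigma_j)$ and $\tau(\sigma_i^{-1}R(z)\sigma_j)$ tend to $0$, uniformly over $\|z\|_2\le1$.
\end{lemma}

\begin{proof}
We have $\|Q_{\iota_1}Q_{\iota_2}\|_{\HS}^2=\sum|\tau(\iota_1(u)^*\iota_2(u'))|^2$, where $u,u'$ run over any orthonormal basis. For $L_j$ and $R_j$ the sum equals $1$. For $L_i$ and $L_j$, use the matrix units multiplied by $\sqrt N$. The sum is then $N^{-2}$ times the number of quadruples $(a,a',b,c)$ such that $\pi$ maps the rectangle $\{a,a'\}\times\{b,c\}$ to a rectangle, rows to rows and columns to columns. In particular $\pi(a,b)$ and $\pi(a,c)$ share a row, so there are $o(N^4)$ quadruples. For $L_i$ and $R_j$ these two positions share a column instead. The remaining cases follow by taking adjoints. This proves (i).

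For (ii), let $O=\sigma_j\sigma_i^{-1}\in\cB$ and let $Q_R$ be the projection onto the range of $R$. By \eqref{eq:avg} and the Cauchy--Schwarz inequality,
\[
|\tau(R(z)O)|^2\le\tau(O^*Q_R(O))=N^{-2}\sum_\alpha\tau(L_j(E_\alpha)L_i(E_\alpha))\le N^{-1}\|Q_{L_i}Q_{L_j}\|_{\HS}.
\]
The case of $L(z)$ is the same.
\end{proof}

\subsection{Basic probabilistic tools}

Let $f$ be a locally Lipschitz function of finitely many independent GUE matrices, or of a Haar unitary matrix. Derivatives are taken with respect to $\|\cdot\|_2$. For $p\ge2$,
\begin{equation}\label{eq:poinc}
\|f-\E f\|_{L^p}\le C\sqrt p\,N^{-1}\big\|\,|\nabla f|\,\big\|_{L^p}.
\end{equation}
This follows by \cite{AidaS} from the logarithmic Sobolev inequality, which for the unitary group is proved in \cite{MM}.

Now let $X$ be matrix valued, and let $\|DX\|$ be the operator norm of its derivative. For unit vectors $u,v\in\C^N$, the gradient of $v^*X^\sigma u$ is at most $\sqrt N\|DX\|$. The unit sphere has a $1/4$-net with at most $9^{2N}$ points. Hence, for every entry permutation $\sigma$ and all $p\ge N$,
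\begin{equation}\label{eq:norm}
\big\|\,\|(X-\E X)^\sigma\|\,\big\|_{L^p}\le C\sqrt{p/N}\,\big\|\,\|DX\|\,\big\|_{L^p}.
\end{equation}

\section{Iterated entry permutations produce free semicircular systems}

Let $G_0,G_1,\dots$ be independent GUE matrices. We define a linear map $Y$ from $\C1\oplus\cT$ to random matrices by $Y(1)=I$, $Y(\omega_l)=G_l$ and
\[
Y([\xi_1\cdots\xi_n]_j)=\sigma_j^{-1}\big(\Wk_j(\xi_1,\dots,\xi_n)-\E\Wk_j(\xi_1,\dots,\xi_n)\big).
\]
Here $\Wk_j$ denotes the Wick polynomials of the map $\xi\mapsto Y(\xi)^{\sigma_j}$ on $\cS_j$. We have $Y(\xi^*)=Y(\xi)^*$, and $\E Y(\xi)=0$ for $\xi\in\cT$. This section is devoted to the following theorem.

\begin{thm}\label{thm:model}
Let $\sigma_1,\dots,\sigma_k$ be symmetric and separated. For all $j_1,\dots,j_n\in[k]$ and $\xi_r\in\cS_{j_r}$,
\[
\big\|\,\E\big[Y(\xi_1)^{\sigma_{j_1}}\cdots Y(\xi_n)^{\sigma_{j_n}}\big]-\varphi\big(s_{j_1}(\xi_1)\cdots s_{j_n}(\xi_n)\big)I\,\big\|_2\longrightarrow0 .
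\]
\end{thm}

For leaves this is asymptotic freeness of permuted GUE matrices, as in \cite{Popa}. Trees of height one correspond to the semicircle laws of \cite{Aubrun,MP23}. To reach arbitrary height, we first show that the multiplication operators of different frames are themselves asymptotically free, in $(\cB,\tau)$.

Call a sequence of random matrices $a$ \emph{regular} if its entries are polynomials in the entries of a fixed finite family $G$ of the matrices $G_l$, and if $\|a\|$ and $\|Da\|$ are bounded in every $L^p$, uniformly in $N$. Sums, products and expectations of regular matrices are regular. Induction on the height, using \eqref{eq:dwick}, \eqref{eq:norm} and H\"older's inequality, shows that
\begin{equation}\label{eq:tame}
\|DY(\xi)\|\ \text{ and }\ \|Y(\xi)^{\sigma_j}\|\ \text{ are bounded in }L^{qN}\text{ for every fixed }q\ge1 .
\end{equation}
In particular all $Y(\xi)^{\sigma_j}$ are regular.

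\begin{lemma}\label{lem:cum}
Let $a_1,\dots,a_b$ be regular, with $b\ge2$, and let $x_{r,\alpha}=\langle E_\alpha,a_r\rangle$. Their classical cumulants satisfy
\[
\sum_{\alpha_1,\dots,\alpha_b}|\kappa(x_{1,\alpha_1},\dots,x_{b,\alpha_b})|^2\le CN^{2-2b}.
\]
\end{lemma}

\begin{proof}
We use Appell polynomials. For $B\subset[b]$ and $\alpha=(\alpha_r)_{r\in B}$, let $P_\alpha(x)$ be the coefficient of $\prod_{r\in B}t_{r,\alpha_r}$ in the formal series $e^{t\cdot x}/\E e^{t\cdot x}$. For a tensor $T$ put $P_T=\sum_\alpha T_\alpha P_\alpha$, and let $|T|$ be the Euclidean norm of $T$. The generating series gives three identities. First, $\E P_T=0$ if $B\ne\emptyset$. Second, $\partial P_T/\partial x_{r,\beta}=P_{T^{r,\beta}}$, where $T^{r,\beta}$ is the slice $\alpha_r=\beta$. Third, $\E[yP_\alpha]=\kappa(y,(x_{r,\alpha_r})_{r\in B})$.

By \eqref{eq:poinc}, the chain rule, and the inequalities of H\"older and Minkowski,
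\[
\|P_T\|_{L^p}\le C_pN^{-1}\sum_{r\in B}\Big(\sum_\beta\|P_{T^{r,\beta}}\|_{L^{2p}}^2\Big)^{1/2}.
\]
Induction on $|B|$ gives $\|P_T\|_{L^p}\le C_pN^{-|B|}|T|$. Take $B=\{2,\dots,b\}$. The standard deviation of $x_{1,\beta}$ is at most $C/N$, so $|\E[x_{1,\beta}P_T]|\le CN^{-b}|T|$. Thus each of the $N^2$ slices $\alpha_1=\beta$ of the cumulant tensor has norm at most $CN^{-b}$.
\end{proof}

A word $\iota_1(a_1)\cdots\iota_n(a_n)$ with $n\ge1$ is \emph{reduced} if, whenever $p<q$ and $\iota_p=\iota_q$, some $\iota_r$ with $p<r<q$ belongs to another frame. No independence is assumed in the next lemma.

\begin{lemma}\label{lem:reduced}
If $a_1,\dots,a_n$ are regular and centered, and $S=\iota_1(a_1)\cdots\iota_n(a_n)$ is reduced, then $\|\E S\|_2\to0$.
\end{lemma}

\begin{proof}
The operator $Z=(\E S)^*$ is deterministic and bounded in norm. We must show that $\E\tau(ZS)\to0$. Expand the $a_r$ in the basis $(E_\alpha)$ and apply the classical moment--cumulant formula. This gives a sum over the partitions of $[n]$ without singletons.

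Fix such a partition. Choose $p<q$ in a common block $B$, with $q-p$ as small as possible over all blocks. Then the $t=q-p-1$ positions between $p$ and $q$ belong to pairwise distinct blocks, all different from $B$.

Keep the cumulant tensor $\kappa_B$ of $B$, and express the cumulants of the other blocks through moments. Realize each moment with its own independent copy of $G$. With $b=|B|$, we obtain a fixed finite linear combination of terms $\sum_\alpha\kappa_B(\alpha)\Theta(\alpha)$, where
\[
\Theta(\alpha)=\E\,\tau\big(\iota_p(E_{\alpha_1})S_1\,\iota_q(E_{\alpha_2})S_2\cdots S_b\big).
\]
Here $S_1,\dots,S_b$ are the products of the letters in the cyclic gaps of $B$, and $Z$ is a factor of one of $S_2,\dots,S_b$. Their norms are bounded in every $L^p$. The $t$ letters of $S_1$ are independent and centered. By Lemma \ref{lem:cum}, it suffices to prove that $\sum_\alpha|\Theta(\alpha)|^2=o(N^{2b-2})$.

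Let $(S_r')$ be an independent copy of $(S_r)$ and apply \eqref{eq:two}. Since $\|Q_{\iota_q'}\|_{\HS}=N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:theta}
\sum_\alpha|\Theta(\alpha)|^2\le CN^{2b-3}\big(\E\|Q_{\iota_p'}M_1Q_{\iota_q'}\|_{\HS}^2\big)^{1/2}.
\end{equation}
Moreover,
\[
\|Q_{\iota_p'}M_1Q_{\iota_q'}\|_{\HS}^2=\sum_{\alpha,\beta}\big|\tau\big(\iota_p'(E_\alpha)\,S_1\,\iota_q'(E_\beta)\,S_1'^*\big)\big|^2 .
\]
Each trace on the right is linear in each of $2t$ independent centered regular matrices. For such a matrix $a$ and a linear form $\ell$, inequality \eqref{eq:poinc} gives $\E|\ell(a)|^2\le CN^{-2}\sum_\alpha|\ell(E_\alpha)|^2$. Apply this $2t$ times, and then use \eqref{eq:two} with $2t+2$ factors. The powers of $N$ cancel, and we obtain
\[
\E\|Q_{\iota_p'}M_1Q_{\iota_q'}\|_{\HS}^2\le C\,\|Q_{\iota_p}Q_{\iota'_{p+1}}\cdots Q_{\iota'_{q-1}}Q_{\iota_q}\|_{\HS}^2 .
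\]
The sequence $\iota_p,\iota'_{p+1},\dots,\iota'_{q-1},\iota_q$ is not constant, because the word is reduced. So the right side is $o(N^2)$ by Lemma \ref{lem:overlap}(i), and \eqref{eq:theta} completes the proof.
\end{proof}

Let $\mathcal A$ be the $*$-algebra generated by $s_1,\dots,s_k$. Let $\psi$ be the free product trace on the free product of $k$ copies of $(\mathcal A\otimes\mathcal A^{\mathrm{op}},\varphi\otimes\varphi)$. For $\hat a\in\mathcal A$, write $L_j(\hat a)=\hat a\otimes1$ and $R_j(\hat a)=1\otimes\hat a$, both in the $j$-th copy.

\begin{lemma}\label{lem:free}
Let $a_1,\dots,a_n$ be regular and let $\hat a_1,\dots,\hat a_n\in\mathcal A$. Suppose that
\[
\|\E[a_{r_1}\cdots a_{r_l}]-\varphi(\hat a_{r_1}\cdots\hat a_{r_l})I\|_2\to0
\]
whenever $r_1,\dots,r_l$ are distinct. Then, for all $\iota_1,\dots,\iota_n$,
\[
\big\|\E[\iota_1(a_1)\cdots\iota_n(a_n)]-\psi\big(\iota_1(\hat a_1)\cdots\iota_n(\hat a_n)\big)1\big\|_2\to0 .
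\]
\end{lemma}

\begin{proof}
We use induction on $n$. If the word is not reduced, two of its letters can be brought together and merged, because $L_j$ commutes with $R_j$. The shorter word satisfies the hypothesis.

Suppose the word is reduced. The matrix $\E a_r-\varphi(\hat a_r)I$ is bounded and tends to $0$ in $\|\cdot\|_2$. By Lemma \ref{lem:reduced}, $\E\prod_r\iota_r(a_r-\varphi(\hat a_r)I)$ therefore tends to $0$. Also $\psi(\prod_r\iota_r(\hat a_r-\varphi(\hat a_r)))=0$. Indeed, a maximal run of letters from one frame contains at most one left and one right multiplication, so it is centered. Expand both products and apply the induction hypothesis to the shorter words.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:model}]
We may assume that the $\xi_r$ are trees. We use induction on their largest height $h$ and, for fixed $h$, on the number of trees of height $h$. The empty word is trivial.

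Let $X$ be the product in the statement, and let $\xi_p$ have height $h$. Let $z$ be deterministic with $\|z\|_2\le1$. All error terms below are uniform in $z$. Take an independent copy $G'$ of $G$, indexed by unused leaves, and put $G^\theta=\theta G+\sqrt{1-\theta^2}\,G'$. For polynomials $f,g$, the Gaussian covariance identity reads
\[
\E[fg]-\E f\,\E g=N^{-2}\int_0^1\sum_{l,\alpha}\E\big[(\partial_{l,\alpha}f)(G^\theta)\,(\partial_{l,\alpha}g)(G)\big]\,d\theta,
\]
where $\partial_{l,\alpha}$ differentiates $G_l$ in the direction $E_\alpha$. We apply it to the entries of the centered matrix $Y(\xi_p)$ and obtain
\begin{equation}\label{eq:sd}
\E\tr(zX)=\sum_{q\ne p}\sum_l\int_0^1\E\,\tau\big(J_p^*\,\sigma_{j_p}^{-1}L(a)R(b)\sigma_{j_q}\,J_q\big)\,d\theta .
\end{equation}
Here $a$ and $b$ are the parts of the cyclic word $zX$ from $p$ to $q$ and from $q$ to $p$, endpoints excluded. The operator $J_q\in\cB$ is the derivative of $Y(\xi_q)$ in $G_l$, and $J_p$ is that of $Y(\xi_p^*)$ evaluated at $G^\theta$. Both are extended complex linearly.

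By \eqref{eq:dwick}, $J_q$ is a sum over the paths from the root of $\xi_q$ to a leaf $\omega_l$. A path whose vertices have colours $i_1,\dots,i_u$ contributes
\begin{equation}\label{eq:path}
L_{i_1}(A_1)R_{i_1}(B_1)\cdots L_{i_u}(A_u)R_{i_u}(B_u).
\end{equation}
The matrices $A_r,B_r$ are Wick polynomials $\Wk_{i_r}$ in trees of height less than $h$. They are not both of degree zero, since each vertex has at least two children. Consecutive colours are distinct, and $i_1\ne j_q$ because $\xi_q\in\cS_{j_q}$. If $\xi_q=\omega_l$, the product is empty.

The same description applies to $J_p$. Indeed, passing to $G^\theta$ replaces each leaf $\omega_l$ by $\theta\omega_l+\sqrt{1-\theta^2}\,\omega_{l'}$. This substitution is isometric, so it commutes with Wick polynomials, and we expand multilinearly.

Let a hat denote the replacement of each $Y(\xi)^{\sigma_j}$ by $s_j(\xi)$, and of $z$ by $1$. Each factor $L_{i_r}(\hat A_r)R_{i_r}(\hat B_r)$ in \eqref{eq:path} is centered. So $\hat J_q$ is a combination of alternating products of centered elements that do not begin in frame $j_q$. The same holds for $\hat J_p$ and $j_p$.

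The matrix $z$ occurs in $a$ or in $b$. If $b=b_1zb_2$, then
\[
\sigma_{j_p}^{-1}L(a)R(b)\sigma_{j_q}=L_{j_p}(a)R_{j_p}(b_2)\,Z\,R_{j_q}(b_1),\qquad Z=\sigma_{j_p}^{-1}R(z)\sigma_{j_q},
\]
and the other case is similar. By cyclicity, the integrand in \eqref{eq:sd} is $\tau(Z\,\E S)$, where $S$ is a combination of words in multiplication operators. The letters of each word contain, in total, fewer trees of height $h$ than $X$ does, and no higher trees. By the induction hypothesis, Lemma \ref{lem:free} applies. Hence the integrand is $\tau(Z)\psi(\hat S)+o(1)$, uniformly in $\theta$.

If $j_q\ne j_p$, this is $o(1)$ by Lemma \ref{lem:overlap}(ii). If $j_q=j_p=j$, then $\tau(Z)=\tr z$, and freeness gives
\[
\psi(\hat S)=\psi\big(\hat J_p^*L_j(\hat a)R_j(\hat b)\hat J_q\big)=\varphi(\hat a)\,\varphi(\hat b)\,\psi(\hat J_p^*\hat J_q).
\]
With $\beta_{pq}=\sum_l\int_0^1\psi(\hat J_p^*\hat J_q)\,d\theta$, we conclude that
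\begin{equation}\label{eq:rec}
\E\tr(zX)=\tr z\sum_{q\ne p,\ j_q=j_p}\beta_{pq}\,\varphi(\hat a)\,\varphi(\hat b)+o(1).
\end{equation}

The same computation with $a=b=z=I$ gives $\beta_{pq}=\lim\E\tr(Y(\xi_p)Y(\xi_q))$. We claim that this equals $\langle\xi_p^*,\xi_q\rangle$. For two leaves this is clear. If both trees have colour $i\ge1$, we are taking the covariance of two Wick polynomials in trees of height less than $h$, so the induction hypothesis applies. If the colours differ, then $\psi(\hat J_p^*\hat J_q)=0$ by freeness, as required.

Thus the sum in \eqref{eq:rec} is the recursion for the moments of a semicircular system, and it equals $\varphi(\hat X)$. Taking the supremum over $z$ proves the theorem.
\end{proof}

Let $X$ be a sequence of Hermitian random matrices, and let $x\in\cH$ be self-adjoint. We say that $X$ \emph{represents} $x$ if
\[
\limsup_N\E\|X-Y(\xi)\|_2^2\le\|x-\xi\|^2\qquad\text{for all }\xi\in\C1\oplus\cT .
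\]

\begin{cor}\label{cor:rep}
Every self-adjoint $x\in\cH$ has a representative with $\E X=\langle1,x\rangle I$. Representation is compatible with real linear combinations and with $L^2$ approximation. If $X,X'$ represent $x,x'$, then $\langle X,X'\rangle\to\langle x,x'\rangle$ in $L^1$, and $f[X]_j$ represents $f[x]_j$ for every Lipschitz $f:\R\to\R$.
\end{cor}

\begin{proof}
In frame $j$, an element $\xi\in\C1\oplus\cT$ is a polynomial in the $s_j(\eta)$, $\eta\in\cS_j$. By Theorem \ref{thm:model}, $Y(\xi)^{\sigma_j}$ differs from the same polynomial in the $Y(\eta)^{\sigma_j}$ by a bounded deterministic matrix that tends to $0$ in $\|\cdot\|_2$. So $Y$ is asymptotically isometric, and it asymptotically respects the product of frame $j$. Traces concentrate by \eqref{eq:poinc}.

This proves the assertions for $X=Y(\xi)$ and polynomial $f$. By \eqref{eq:tame}, the norm $\|Y(\xi)^{\sigma_j}\|$ is at most a constant with probability at least $1-e^{-N}$. Uniform approximation on an interval then handles Lipschitz $f$. General $x$ follow by approximation in $L^2$, and existence follows by a diagonal argument.
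\end{proof}

\section{Convex programs with permuted constraints}

In this section and the next, $\sigma_1$ is the identity. We say that a sequence of Hermitian random matrices $W$ is an \emph{invariant ensemble with law} $\nu$ if it satisfies three conditions. Its distribution is invariant under unitary conjugation, its spectral distribution converges weakly in probability to $\nu$, and $\mathbb P(\|W\|\le M)\to1$ for some constant $M$.

Fix $m\in\R$. Let $V_1,\dots,V_k:\R\to(-\infty,\infty]$ be convex, lower semicontinuous, and finite in a neighbourhood of $m$. The value $\infty$ allows constraints on the spectra. Put
\[
\Phi(\mu_1,\dots,\mu_k;\theta)=\mathcal C(\mu_1,\nu\boxplus\gamma_\theta)-\theta\Big(\sum_{j\ge2}\delta(\mu_j)\Big)^{1/2}-\sum_{j=1}^k\int V_j\,d\mu_j,
\]
\[
\val=\sup_{\mu_1,\dots,\mu_k}\ \inf_{\theta\ge0}\ \Phi(\mu_1,\dots,\mu_k;\theta).
\]
The supremum runs over laws with mean $m$ and a common finite variance.

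\begin{thm}\label{thm:convex}
Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_k$ be symmetric and separated, and let $W$ be an invariant ensemble with law $\nu$. Let the $V_j$ be as above, and suppose that one of them satisfies $V_j(y)\ge cy^2-C$ with $c>0$. Then
\[
\max_{A=A^*,\ \tr A=m}\Big(\tr(WA)-\sum_{j=1}^k\tr V_j(A^{\sigma_j})\Big)\longrightarrow\val\qquad\text{in probability.}
\]
If $W$ is a GUE matrix, then
\begin{equation}\label{eq:gue}
\val=\sup\Big\{\Big(v-\sum_{j=1}^k\delta(\mu_j)\Big)^{1/2}-\sum_{j=1}^k\int V_j\,d\mu_j\Big\},
\end{equation}
where the $\mu_j$ have mean $m$ and a common variance $v\ge\sum_j\delta(\mu_j)$.
\end{thm}

By conditioning on the spectrum and passing to subsequences, we may assume that $W=UDU^*$. Here $U$ is Haar distributed, and $D$ is deterministic and diagonal, with increasing entries and $\|D\|\le M$. We take for $U$ the matrix of ordered eigenvectors of $G_0$, with uniformly random phases. Let $q$ be the increasing function that maps $\gamma$ to $\nu$. Convergence of quantiles gives $\E\|W-f(G_0)\|_2^2\to\|q-f\|^2_{L^2(\gamma)}$ for Lipschitz $f$. Hence $W$ represents $w=q[\omega_0]_1$.

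Let $\cH(m)$ be the set of self-adjoint $x\in\cH$ with $\langle1,x\rangle=m$. On this set define
\[
F(x)=\langle w,x\rangle-\sum_j\int V_j\,d\mu_j(x).
\]
Let $F_N(A)$ be the objective in Theorem \ref{thm:convex}, and let $\val_N(R)$ be its maximum under the extra constraint $\|A\|_2\le R$. The next three lemmas do not use the growth assumption.

\begin{lemma}\label{lem:scalar}
We have $\sup_{\cH(m)}F=\val=\val'$, where
\[
\val'=\sup_{v\ge0}\ \sup_{\mu_2,\dots,\mu_k}\ \inf_{\theta\ge0}\ \sup_{\mu_1}\ \Phi(\mu_1,\dots,\mu_k;\theta).
\]
In this formula all laws have mean $m$, the laws $\mu_2,\dots,\mu_k$ have variance $v$, and $\mu_1$ has variance at most $v$.
\end{lemma}

\begin{proof}
Clearly $\val\le\val'$. We prove the other two inequalities.

\emph{Proof that $\sup F\le\val$.} Write $x=m+x_0+\dots+x_k$ with $x_j\in\cH_j$. The vector $x-m-x_j$ lies in $\overline{\cS_j}$, so it is semicircular in frame $j$. Therefore
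\begin{equation}\label{eq:pyth}
\delta(\mu_j(x))\le\|x_j\|^2 .
\end{equation}
Let $y=x_2+\dots+x_k$ and $\zeta=y/\|y\|$. If $y=0$, take instead $\zeta=\pm\omega_1$, with $\langle\zeta,x\rangle\ge0$. In frame $1$, the vector $\zeta$ is a standard semicircular element. It is free from $w$, because it is orthogonal to $\omega_0$. So for every $\theta\ge0$,
\[
\langle w,x\rangle\le\langle w+\theta\zeta,x\rangle-\theta\|y\|\le\mathcal C(\mu_1(x),\nu\boxplus\gamma_\theta)-\theta\Big(\sum_{j\ge2}\delta(\mu_j(x))\Big)^{1/2}.
\]

\emph{Proof that $\val'\le\sup F$.} Fix $v$ and $\mu_2,\dots,\mu_k$ for which $\Lambda=\inf_\theta\sup_{\mu_1}\Phi$ is finite. Put $\Delta=\sum_{j\ge2}\delta(\mu_j)$. Let $s_0,s$ be free standard semicircular elements.

Consider the weakly compact convex set of self-adjoint $y\in L^2(W^*(s_0,s))$ with mean $m$ and variance at most $v$. Each admissible $\mu_1$ is the law of such an element with $\varphi((q(s_0)+\theta s)y)=\mathcal C(\mu_1,\nu\boxplus\gamma_\theta)$. For $\theta>0$, take an increasing function of $q(s_0)+\theta s$, whose law has no atoms. For $\theta=0$, take an increasing function of $s_0$. The minimax theorem, applied to $y$ and $\theta$, now gives an element $y_1$ of this set with
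\[
\varphi(sy_1)\ge\sqrt\Delta,\qquad \varphi(q(s_0)y_1)-\varphi(V_1(y_1))-\sum_{j\ge2}\int V_j\,d\mu_j\ge\Lambda .
\]

For $j\ge2$, let $y_j$ be the increasing function of $s$ with law $\mu_j$. For every $j$ write $y_j=m+c_js+n_j$, with $n_j$ orthogonal to $1$ and $s$. For $j\ge2$ we have $\|n_j\|^2=\delta(\mu_j)$ and $c_j^2=v-\delta(\mu_j)$. Also $c_1^2\ge\Delta$ and $\|n_1\|^2\le v-\Delta$. It follows that
\[
b_j^2:=c_j^2-\sum_{i\ne j}\|n_i\|^2\ge0\qquad\text{for all }j\in[k].
\]

Let $\zeta\in\overline{\cS_j}$ be a self-adjoint unit vector, orthogonal to $\omega_0$ if $j=1$. Substitute $\zeta$ for $s$ in frame $j$, and if $j=1$ substitute $\omega_0$ for $s_0$. This trace preserving substitution sends $y_j$ to
\[
y_j(\zeta)=m+c_j\zeta+n_j(\zeta),
\]
where $n_1(\zeta)\in\C\omega_0\oplus\cH_1$ and $n_j(\zeta)\in\cH_j$ for $j\ge2$. Start from $\zeta_j^1=\omega_1$. Writing $n_i^t=n_i(\zeta_i^t)$, define $\zeta_j^t$ for $t\ge2$ by
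\[
c_j\zeta_j^t=\sum_{i\ne j}n_i^{t-1}+b_j\omega_t .
\]
If $c_j=0$, the right side vanishes and we put $\zeta_j^t=\omega_t$. The summands are mutually orthogonal and lie in $\overline{\cS_j}$. For $j=1$ they are also orthogonal to $\omega_0$. So $\zeta_j^t$ is again an admissible unit vector, and
\[
y_j(\zeta_j^t)=m+\sum_{i\ne j}n_i^{t-1}+n_j^t+b_j\omega_t .
\]

Average over $2\le t\le T+1$. The $k$ averages are bounded, and they differ from each other by $O(T^{-1/2})$. Along a subsequence they have a common weak limit $x\in\cH(m)$. Each $y_j(\zeta_j^t)$ has the law of $y_j$ in frame $j$. Convexity and lower semicontinuity therefore give $\int V_j\,d\mu_j(x)\le\varphi(V_j(y_j))$. Finally $\langle w,y_1(\zeta_1^t)\rangle=\varphi(q(s_0)y_1)$ for all $t$. Hence $F(x)\ge\Lambda$.
\end{proof}

Every proper convex lower semicontinuous $V$ is the increasing limit of smooth convex functions $V^n$ with bounded first and second derivatives. To obtain them, mollify maxima of finitely many affine minorants and subtract small constants.

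\begin{lemma}\label{lem:upper}
For all $R>|m|$ and $\eta>0$, we have $\mathbb P(\val_N(R)\le\val+\eta)\to1$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Define $F^n$ and $F_N^n$ like $F$ and $F_N$, with $V_j^n$ in place of $V_j$ and with $\frac\varepsilon2$ times the squared $L^2$ norm subtracted. The maximizer $x_n$ of $F^n$ on $\cH(m)$ satisfies
\[
w-\varepsilon x_n-\sum_j(V_j^n)'[x_n]_j\in\R1 .
\]
Let $X$ represent $x_n$, shifted by a scalar so that $\tr X=m$. By Corollary \ref{cor:rep}, $F_N^n(X)\to F^n(x_n)$, and the traceless part of $\nabla F_N^n(X)$ tends to $0$. Since $F_N^n$ is $\varepsilon$-strongly concave, its maximum on $\{\tr A=m\}$ tends to $F^n(x_n)$ in probability. Thus
\[
\val_N(R)\le F^n(x_n)+\varepsilon R^2/2+o(1).
\]

The $x_n$ are bounded, because $F^1(x_n)\ge F^n(x_n)\ge F(m1)-\varepsilon m^2/2$. Let $x$ be a weak cluster point. Weak upper semicontinuity gives $\lim_nF^n(x_n)\le F^l(x)$ for every $l$. Hence $\lim_nF^n(x_n)\le F(x)\le\val$. Take $\varepsilon$ small and then $n$ large.
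\end{proof}

A representative satisfies spectral constraints only approximately, and only in $\|\cdot\|_2$. The next lemma produces matrices that satisfy them exactly.

\begin{lemma}\label{lem:lower}
Let $x\in\cH(m)$ with $F(x)>-\infty$, and let $\eta>0$. There is $R$ such that $\mathbb P(\val_N(R)\ge F(x)-\eta)\to1$.
\end{lemma}

\begin{proof}
We choose parameters $\varepsilon,\theta,\lambda,n$, in this order. Let $I_j$ be the closure of $\{V_j<\infty\}$, and let $u_j(y)$ be $y$ minus the nearest point of $I_j$. For $0<\theta<1$, the function $\tilde V_j(y)=V_j(m+(1-\theta)(y-m))$ is finite on a neighbourhood of $I_j$. By convexity and Jensen's inequality, $\int\tilde V_j\,d\mu_j(x)\le\int V_j\,d\mu_j(x)$.

Among the square integrable Hermitian random matrices with $\E X=mI$, let $X$ maximize the expectation of
\begin{equation}\label{eq:pen}
\langle W,X\rangle-\frac\varepsilon2\|X\|_2^2-\sum_j\tr\tilde V_j^n(X^{\sigma_j})-\frac\lambda2\sum_j\|u_j[X]_j\|_2^2 .
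\end{equation}
Testing with a representative of $x$ shows that the maximum is at least $F(x)-\varepsilon\|x\|^2/2-o(1)$. The Euler--Lagrange equation is
\[
\varepsilon X+\sum_j(\tilde V_j^n)'[X]_j+\lambda\sum_ju_j[X]_j=W+B,
\]
with $B$ deterministic. Its left side is strongly monotone, so $X$ is a function of $W$. The map $X\mapsto u_j[X]_j$ is the identity minus the projection onto a convex set, so it is firmly nonexpansive. Hence the increments between two values of $W$ satisfy
\[
\varepsilon\|\Delta X\|_2^2+\lambda\sum_j\|\Delta u_j[X]_j\|_2^2\le\|\Delta W\|_2\,\|\Delta X\|_2 .
\]
As functions of $W$, therefore, $X$ is $\varepsilon^{-1}$-Lipschitz and $u_j[X]_j$ is $(\varepsilon\lambda)^{-1/2}$-Lipschitz.

Fix $j$, and put $K=X^{\sigma_j}-mI$ and $H=u_j(X^{\sigma_j})$. By \eqref{eq:norm}, the $L^N$ norms of $\|K\|$ and $\|H-\E H\|$ are at most $C_\varepsilon$ and $C_\varepsilon\lambda^{-1/2}$ respectively. The constant does not depend on $\theta,\lambda,n$. Since $m$ is interior to $I_j$, we have $KH\ge c|H|$ for some $c>0$. Since $\E K=0$,
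\[
c\,\|\E H\|\le c\,\big\|\E|H|\big\|\le\|\E[K(H-\E H)]\|\le C_\varepsilon^2\lambda^{-1/2}.
\]
With probability tending to one, the spectrum of each $X^{\sigma_j}$ thus lies in an interval $[-R_\varepsilon,R_\varepsilon]$ and within distance $C'_\varepsilon\lambda^{-1/2}$ of $I_j$.

For large $\lambda$, these spectra lie in a fixed compact subset of the interior of $\{\tilde V_j<\infty\}$. On such sets $\tilde V_j^n\to\tilde V_j$ uniformly. By \eqref{eq:poinc}, both $\tr X$ and the quantity \eqref{eq:pen} concentrate around their means. The matrix $A=mI+(1-\theta)(X-(\tr X)I)$ has normalized trace $m$ and bounded norm. For large $n$, with probability tending to one,
\[
F_N(A)\ge F(x)-\varepsilon\|x\|^2/2-\theta M(R_\varepsilon+|m|)-\eta/2 .
\]
It remains to take $\varepsilon$ small and then $\theta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
All $V_j$ have affine minorants, and one has a quadratic minorant. So $\sup F$ is finite, and comparison with $A=mI$ shows that the maximizers of $F_N$ are bounded in $\|\cdot\|_2$. The convergence follows from Lemmas \ref{lem:scalar}, \ref{lem:upper} and \ref{lem:lower}.

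For $\nu=\gamma$ we have $\mathcal C(\mu_1,\gamma\boxplus\gamma_\theta)=\sqrt{1+\theta^2}\,c(\mu_1)$. The infimum of $\sqrt{1+\theta^2}\,c-\theta\sqrt\Delta$ over $\theta\ge0$ is $\sqrt{c^2-\Delta}$ if $c^2\ge\Delta$, and $-\infty$ otherwise. Since $c(\mu_1)^2=v-\delta(\mu_1)$, this gives \eqref{eq:gue}.
\end{proof}

\section{States with positive partial transpose}

We now let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_k$ be partial transposes as in Remark \ref{rem:ex}(i), and study
\[
h_k(W)=\max\{\Tr(W\rho):\ \Tr\rho=1,\ \rho^{\sigma_j}\ge0\text{ for all }j\in[k]\}.
\]
For two parties and $k=2$ this is \eqref{eq:h}. For $r$ parties and $k=2^{r-1}$, it is the maximum over the states that are PPT across every cut. For $a<2$ define
\[
e(a)=\int(x-a)_+\,d\gamma(x),\qquad g(a)=\int x\,(x-a)_+\,d\gamma(x).
\]
The function $g$ decreases strictly from $1$ to $0$ on $[-2,2]$. Let $\mu^a$ be the law of $(x-a)_+/e(a)$ under $\gamma$. It has mean $1$. Its second moment $r_a^2$ and the number $\delta_a=\delta(\mu^a)$ are
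\[
r_a^2=\frac{g(a)-a\,e(a)}{e(a)^2},\qquad \delta_a=r_a^2-1-\frac{g(a)^2}{e(a)^2}.
\]

\begin{thm}\label{thm:ppt}
Let the number of tensor factors be fixed, and let all their dimensions tend to infinity. If $W$ is an invariant ensemble with law $\nu$, then $h_k(W)$ converges in probability to
\[
\sup_{a<2}\ \inf_{\theta\ge0,\ t\in\R}\Big\{t+r_a\Big(\int(x-t)_+^2\,d(\nu\boxplus\gamma_\theta)\Big)^{1/2}-\theta\sqrt{(k-1)\delta_a}\Big\}.
\]
\end{thm}

\begin{thm}\label{thm:explicit}
In the setting of Theorem \ref{thm:ppt}, let $G$ be a GUE matrix. In parts \textup{(ii)--(iv)} there are two parties. Limits of random variables are in probability.
\begin{enumerate}
\item[(i)] If $g(a)=1-1/k$, then $h_k(G)\to\sqrt{(k-1)(1+a/e(a))}$. In particular $h_2(G)\to1$, and the ratio of the mean width of the bipartite PPT states to that of all states tends to $1/2$.
\item[(ii)] The probability that $tI+G=A+B^\Gamma$ for some $A,B\ge0$ tends to $1$ if $t>1$, and to $0$ if $t<1$.
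\item[(iii)] Let $P$ be the projection onto a uniformly random subspace, with $\tr P\to\alpha\in(0,1)$. Let $a_*$ be the unique solution in $(0,2)$ of $e(a)=a\sqrt{g(a)}$, and let $\alpha_*=\sqrt{g(a_*)}=0.569\ldots$ Then $h_2(P)\to1$ if $\alpha\ge\alpha_*$. If $\alpha<\alpha_*$, the limit of $h_2(P)$ is strictly less than $1$.
\item[(iv)] If $g(b)=1/4$, then
\[
\max\{\tr(GA):\ A=A^*,\ \|A\|\le1,\ \|A^\Gamma\|\le1\}\to\sqrt{2e(b)/b}=0.753\ldots
\]
\end{enumerate}
\end{thm}

Part (ii) says that the map with Choi matrix $tI+G$ becomes decomposable at $t=1$. It becomes completely positive only at $t=2$. In part (iv), the limit without the constraint on $A^\Gamma$ is $8/(3\pi)$. So in a generic direction, PPT measurements achieve a fraction $0.888\ldots$ of the optimal bias.

Theorem \ref{thm:convex} does not apply directly to $h_k$, since the matrices $A=N\rho$ are not bounded in $\|\cdot\|_2$. The next lemma allows us to rule out a gain from states of low rank.

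\begin{lemma}\label{lem:spike}
Let $\Gamma$ be the partial transpose on $\C^N=\C^{d_1}\otimes\C^{d_2}$, with $d_1,d_2\to\infty$. Let $Z$ be a Hermitian $L$-Lipschitz function of a Haar unitary matrix, with $\|Z\|_2\le\varepsilon\le1$. Suppose that $\E f(Z)$ is a scalar matrix for every continuous $f$. Then
\[
\limsup_N\ \E\max_{\rho\ \mathrm{PPT}}\Tr(Z\rho)\le C(1+L)\sqrt\varepsilon,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $\eta=\sqrt\varepsilon$. Choose a smooth function $f$ with $f=0$ on $(-\infty,\eta]$, $0\le f'\le1$ and $f(y)\ge y-2\eta$. Put $H=f(Z)-\E f(Z)$. We have $\|\E f(Z)\|\le\varepsilon$, so every PPT state satisfies
\[
\Tr(Z\rho)\le2\eta+\varepsilon+\|H^\Gamma\|.
\]

Let $z$ be deterministic with $\|z\|_{\HS}\le1$. In an eigenbasis of $Z$, the derivative of $f$ at $Z$ multiplies entries by divided differences of $f$. These lie in $[0,1]$, and they vanish when both eigenvalues are at most $\eta$. Therefore
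\[
|\nabla\Tr(Hz)|\le\sqrt N\,L\,\Lambda/\eta,\qquad \Lambda=\|Zz\|_{\HS}+\|zZ\|_{\HS}.
\]
Since $\E Z^2\le\varepsilon^2I$, we have $\E\Lambda\le2\varepsilon$. Also $|\nabla\Lambda|\le2\sqrt NL\|z\|$. Two applications of \eqref{eq:poinc} with $p=N$ give
\begin{equation}\label{eq:flat}
\|\Tr(Hz)\|_{L^N}\le CL(\varepsilon+L\|z\|)/\eta .
\end{equation}

We have $v^*H^\Gamma u=\Tr(Hz)$ for $z=(uv^*)^\Gamma$. The norm $\|z\|$ is the product of the largest Schmidt coefficients of $u$ and $v$. Fix $\theta>0$. Split each vector in a $1/4$-net of the unit sphere as $u=u'+u''$, where $u'$ contains the Schmidt components with coefficient greater than $\theta$. Then $v^*H^\Gamma u$ is a sum of four terms.

Three of these terms have $\|z\|\le\theta$. There are at most $9^{4N}$ pairs in the net. By \eqref{eq:flat}, the expected maximum of these terms is at most $CL(\varepsilon+L\theta)/\eta$.

The Schmidt coefficients of $u'$ add up to at most $1/\theta$, and so do those of $v'$. So the fourth term is at most $\theta^{-2}$ times the maximum of $|v^*H^\Gamma u|$ over unit product vectors. This maximum is controlled by a net with $e^{C(d_1+d_2)}$ points. By \eqref{eq:poinc} with $p=d_1+d_2$, its expectation is at most $CL\sqrt{(d_1+d_2)/N}$, which tends to $0$.

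Letting $N\to\infty$ and then $\theta\to0$ gives $\limsup\E\|H^\Gamma\|\le CL\sqrt\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ppt}]
We keep the notation of Section 4, with $m=1$ and with each $V_j$ equal to $0$ on $[0,\infty)$ and to $\infty$ elsewhere. Then $h_k(W)$ is the maximum of $\langle W,A\rangle$ over
\[
\mathcal K=\{A:\ \tr A=1,\ A^{\sigma_j}\ge0\text{ for all }j\}.
\]
Lemmas \ref{lem:scalar} and \ref{lem:lower} give $h_k(W)\ge\val-o(1)$ in probability.

For the opposite bound, let $A_\varepsilon$ be the point of $\mathcal K$ nearest to $W/\varepsilon$, and put $Z=\varepsilon A_\varepsilon$. Then $\langle W-Z,B-A_\varepsilon\rangle\le0$ for all $B\in\mathcal K$. Taking $B=I$ gives $\|A_\varepsilon\|_2^2\le1+2M/\varepsilon=:R^2$. For general $B$ we obtain
\[
h_k(W)\le\val_N(R)+\max_{B\in\mathcal K}\langle Z,B\rangle,\qquad \|Z\|_2^2\le\varepsilon^2+2M\varepsilon .
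\]
The matrix $Z$ is $1$-Lipschitz in $W$. It is therefore $2M$-Lipschitz in $U$, whatever the value of $\varepsilon$.

The set $\mathcal K$ and the distribution of $W$ are invariant under conjugation by tensor products of unitaries. These act irreducibly on $\C^N$, so every $\E f(Z)$ is scalar. Apply Lemma \ref{lem:spike} to the cut defined by $\sigma_2$, and Lemma \ref{lem:upper} to $\val_N(R)$. Letting $\varepsilon\to0$ shows that $h_k(W)\to\val=\val'$.

It remains to compute $\val'$. As $a$ runs over $(-\infty,2)$, the variance $r_a^2-1$ takes every positive value. Let $\mu$ be a law on $[0,\infty)$ with mean $1$ and second moment $r_a^2$. By the Cauchy--Schwarz inequality, $c(\mu)\le a+r_a\|(x-a)_+\|_{L^2(\gamma)}$, with equality for $\mu^a$. So the best choice is $\mu_2=\dots=\mu_k=\mu^a$. Lagrange duality for the constraint on the mean gives
\[
\sup_{\mu_1}\mathcal C(\mu_1,\nu\boxplus\gamma_\theta)=\inf_t\big\{t+r_a\|(x-t)_+\|_{L^2(\nu\boxplus\gamma_\theta)}\big\}.
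\]
Finally, the case $v=0$ contributes the mean of $\nu$. Any $a\le-2$ contributes at least as much, because then $\delta_a=0$.
\end{proof}

\begin{lemma}\label{lem:M}
Let $0<\beta<1$ and $g(a)=\beta$. The maximum of $c(\mu)^2-\beta\int x^2\,d\mu$ over laws on $[0,\infty)$ with mean $1$ is $\beta a/e(a)$. It is attained at $\mu^a$.
\end{lemma}

\begin{proof}
We maximize $\langle x,f\rangle^2-\beta\|f\|^2$ over $f\ge0$ in $L^2(\gamma)$ with mean $1$. Since $|\langle x,f\rangle|\le2$, a maximizer exists by weak compactness. Comparison with $1+x/2$ shows that $c=\langle x,f\rangle$ is nonzero, and by reflection we may assume $c>0$. The first order condition gives $f=(c/\beta)(x-a')_+$ for some $a'$. Pairing with $x$ gives $g(a')=\beta$, so $a'=a$. The value is $(\beta^2-\beta(\beta-ae(a)))/e(a)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
(i) Formula \eqref{eq:gue} for $\val$ did not use coercivity. It shows that the square of the limit is the supremum of
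\[
\operatorname{Var}(\mu)-k\delta(\mu)=k\Big(c(\mu)^2-\big(1-\tfrac1k\big)\int x^2\,d\mu\Big)+k-1
\]
over laws on $[0,\infty)$ with mean $1$. Lemma \ref{lem:M} gives the stated value. For $k=2$ we have $a=0$. Since $|h_2(G)|\le\|G\|$, the expectations converge too. The ratio of the mean widths is $\E h_2(G)/\E\lambda_{\max}(G)$, which tends to $1/2$.

(ii) The cone $\{A+B^\Gamma:A,B\ge0\}$ is closed, and it is dual to the cone generated by the PPT states. So it contains $tI+G$ exactly when $t\ge h_2(-G)$.

(iii) We first locate $a_*$. Chebyshev's association inequality on $\{x>a\}$ gives $e'/e\le g'/g<0$. Hence $e(a)/(a\sqrt{g(a)})$ is strictly decreasing on $(0,2)$. For $a=2\cos\phi$,
\begin{align*}
\pi e(a)&=\tfrac43\sin^3\phi-a(\phi-\sin\phi\cos\phi),\\
\pi g(a)&=\phi-\tfrac14\sin4\phi-\tfrac43a\sin^3\phi .
\end{align*}
Evaluation at $0.423$ and $0.424$ gives $0.423<a_*<0.424$ and $0.569<\alpha_*<0.570$.

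For $\alpha\le\alpha_*$, define $a\in[a_*,2)$ by $g(a)=\alpha^2$. Then $g(-a)=1-\alpha^2$ and $e(-a)=a+e(a)$. Lemma \ref{lem:M} with $\beta=1-\alpha^2$ gives
\begin{equation}\label{eq:thr}
\max_\mu\Big(\alpha^2\int x^2\,d\mu-\alpha-\delta(\mu)\Big)=\frac{(1-\alpha)(e(a)-\alpha a)}{a+e(a)} .
\end{equation}
The maximum is over laws on $[0,\infty)$ with mean $1$, and it is attained at $\mu^{-a}$. It is negative for $\alpha<\alpha_*$ and zero for $\alpha=\alpha_*$.

Suppose that $\alpha\le\alpha_*$ and that the limit of $h_2(P)$ is $1$. In frame $1$, the element $w$ is a projection $p$ of trace $\alpha$. Let $x=1+x_0+x_1+x_2$ be positive in both frames. The vector $y=x-1-x_j$ is semicircular in frame $j$, so its operator norm there is $2\|y\|$. Thus $\|y\|^2=\langle x,y\rangle\le2\|y\|$ for $j=1,2$, and $\|x-1\|^2\le8$.

By weak compactness, the supremum of $F$ is attained at some such $x$. Then $\varphi(px)=1$, so $x=pxp$ in frame $1$. In that frame $x_2$ is semicircular and free from $p$. Hence $\varphi(px_2p)=0$, the $L^2$ norm of $px_2p$ is $\alpha\|x_2\|$, and
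\[
\|x_2\|^2=\varphi\big(px_2p\,(x-p/\alpha)\big)\le\alpha\|x_2\|\big(\|x\|^2-1/\alpha\big)^{1/2}.
\]
By \eqref{eq:pyth}, $\delta(\mu_2(x))\le\alpha^2\|x\|^2-\alpha$. So \eqref{eq:thr} is nonnegative, and $\alpha=\alpha_*$.

Conversely, let $\alpha=\alpha_*$, $a=a_*$ and $\mu_2=\mu^{-a}$. Write $r=r_{-a}$ and $\delta=\delta_{-a}$. Then $\delta=\alpha^2r^2-\alpha$ by \eqref{eq:thr}. Since $e(-a)=(1+\alpha)a$, the numerical bounds above give
\[
\alpha r^2=\frac{\alpha(1-\alpha+a^2)}{(1+\alpha)a^2}<1.24 .
\]
Thus $\delta<\alpha/4$. Let $s$ be a standard semicircular element free from $p$, and put
\[
y=\alpha^{-1}p+\alpha^{-2}\sqrt\delta\;psp .
\]
The operator norm of $psp$ is $2\sqrt\alpha$, so $y\ge0$. Also $\varphi(y)=\varphi(py)=1$, $\varphi(y^2)=r^2$ and $\varphi(sy)=\sqrt\delta$. The law $\mu_1$ of $y$ therefore satisfies $\mathcal C(\mu_1,\nu\boxplus\gamma_\theta)\ge1+\theta\sqrt\delta$ for all $\theta\ge0$. Hence $\val\ge1$, and $h_2(P)\to1$. The case $\alpha>\alpha_*$ follows by passing to a smaller random subspace.

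(iv) Apply Theorem \ref{thm:convex} with $V_1=V_2$ equal to $0$ on $[-1,1]$ and to $\infty$ elsewhere. The maximum at fixed $\tr A=m$ is a concave function of $m\in[-1,1]$. It converges on $(-1,1)$ to an even function, so the overall maximum has the same limit as the maximum at $m=0$.

By \eqref{eq:gue}, the square of this limit is the maximum of $2\langle x,f\rangle^2-\|f\|^2$ over centered $f\in L^2(\gamma)$ with $|f|\le1$. Drop the centering. As in Lemma \ref{lem:M}, there is a maximizer with $c=\langle x,f\rangle>0$, and it equals $x/b$ truncated to $[-1,1]$, where $b=1/(2c)$. This function is odd, hence centered. We have
\[
c=\frac{1-2g(b)}{b},\qquad \|f\|^2=\frac{1-2g(b)-2b\,e(b)}{b^2}.
\]
The first identity gives $g(b)=1/4$, and then $2c^2-\|f\|^2=2e(b)/b$.
\end{proof}

\end{document}
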